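\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Global stability of a platooned car-following model without inter-platoon communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hui and Zhang showed that a ring of unconnected platoons of $N$ vehicles, with sensitivity $a$, optimal velocity function $V$ and headway $h$, is linearly stable if $a>2NV'(h)/((N-1)^2+1)$. We study the nonlinear model with arbitrary initial data. The platoons may have any sizes of at least $N$, and each vehicle may have its own optimal velocity function with slopes in $[k,K]$. Assuming a steady flow at which the slopes are positive, we find an explicit sensitivity above which this flow is globally stable for every number of platoons. The threshold cannot be lowered for this class of vehicle-dependent functions. For $k=K$ it is the criterion of Hui and Zhang. For $k=0$, which admits saturating functions, it is $2K$ for $N=2$, $6K/5$ for $N=3$, and $(1+\sqrt2)K/(N-1)$ for $N\ge4$. We also prove a global result for mixed traffic with bounded optimal velocity functions. Platoons of size $N$ stabilize strings of order $\log N$ human drivers placed between them. For a common function with $a<2V'(h)$, this order is optimal on long rings.
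\\\\
Keywords: CAV platoon, optimal velocity model, global stability, mixed traffic
\end{abstract}

\section{Introduction}

In a platoon of connected and autonomous vehicles (CAVs), a follower can react to the platoon leader instead of the car directly ahead. This can damp traffic waves even if different platoons exchange no information. Car-following (CF) models on a ring road give a simple setting in which to ask how large a platoon must be for this purpose, and how many human-driven vehicles (HDVs) it can support.

The classical example is the optimal velocity model (OVM) of Bando et al.\ \cite{bando}, whose uniform flow is linearly stable if $a>2V'(h)$. Hui and Zhang proposed a leader-following version for one platoon \cite{hz1} and then for several platoons \cite{hz2}. For unconnected platoons of equal size $N$, they obtained linear stability under the condition
\begin{equation}\label{HZ}
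a>\frac{2NV'(h)}{(N-1)^2+1},
\end{equation}
see \cite[Theorem 3.1]{hz2}. They also studied connected platoons with delay, and observed in simulations that platoons can stabilize HDVs.

Rings with several types of vehicles are usually analyzed by linearization. Cui et al.\ \cite{cui} and Hayat, Piccoli and Xiang \cite{hpx} decide local stability from the product of the transfer functions of the vehicles, and the latter authors derive a critical penetration rate. Bahavarnia and Taha \cite{bt} recently reduced the required number of autonomous vehicles by working with the spectrum of the finite ring. These results concern small disturbances. The restriction matters, since in the OVM a linearly stable flow can coexist with a periodic wave \cite{gsw}.

Global results are available for some other models. Karafyllis, Theodosis and Papageorgiou \cite{ktp} design a nonlinear cruise controller that makes every vehicle string stable, and prove global stability on a ring under an additional sector condition. Cao, Gong and Keimer \cite{cgk} prove, under parameter constraints, global convergence of the Bando--follow-the-leader model behind a leader of constant speed. The platoon ring has a different difficulty. For $a<2V'(h)$, every platoon leader and every HDV amplifies slow disturbances inside a closed loop, and other vehicles must compensate. We are not aware of an earlier global result for this model.

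In this paper we prove two such results. Theorem \ref{main} extends \eqref{HZ} to arbitrary initial data, unequal platoons and vehicle-dependent functions with slopes in a given interval. Its threshold is exact for that class. Theorem \ref{mixed} treats mixed traffic with bounded optimal velocity functions, and shows that the number of string-unstable HDVs a platoon can support on long rings is logarithmic in its size. Both theorems assume positive slopes at the steady flow.

Our tools come from absolute stability theory: storage functions \cite{willems}, the Lur'e--Popov integral \cite{khalil}, and the multipliers of O'Shea, Zames and Falb \cite{oshea,zf}, used as integral quadratic constraints \cite{mr}. Energy terms similar to those in \eqref{E3} below appear in \cite{ktp}. The new steps are the sharp bound in Lemma \ref{link}, which charges the amplification by a vehicle to its predecessor, and the chain of weights in Lemma \ref{weights}.

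Section \ref{models} describes the model. Section \ref{stab} states and proves the stability criteria, Section \ref{num} evaluates them for standard parameters, and Section \ref{concl} concludes.

\section{Models for CAV platoons}\label{models}

\subsection{Multi-platoon model with no inter-connection}

Consider $m$ platoons of sizes $N_1,\dots,N_m$ on a single-lane ring of length $L$. In platoon $i$, vehicle $N_i$ is the \emph{leader}. If $N_i\geq2$, vehicle $1$ is the \emph{tail}, and those in between are \emph{inner vehicles}. An HDV is a platoon of size one. With $a>0$ and $x_{m+1,1}=x_{1,1}+L$, the positions satisfy
\begin{align}
\ddot x_{i,N_i}&=a\left[V_{i,N_i}(x_{i+1,1}-x_{i,N_i})-\dot x_{i,N_i}\right],\label{lead}\\
\ddot x_{i,j}&=a\left[V_{i,j}\Big(\frac{x_{i,N_i}-x_{i,j}}{N_i-j}\Big)-\dot x_{i,j}\right],\qquad 1\le j<N_i.\label{foll}
\end{align}
When all $V_{i,j}$ equal one function $V$, this is the no-connection model of \cite{hz2}. We consider the equations for all real headways and do not address collision avoidance.

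\subsection{General assumptions}

Fix $K>0$ and $0\le k\le K$. We assume the following.
\begin{enumerate}
\item[(A1)] Every difference quotient of every $V_{i,j}:\mathbb R\to\mathbb R$ lies in $[k,K]$.
\item[(A2)] There is a \emph{steady flow}, in which all vehicles have the same constant speed $v^*$. Each $V_{i,j}$ is $C^1$, with positive derivative, near the value $h^*_{i,j}$ that its argument takes in this flow.
\end{enumerate}
For a common $V$, (A2) holds for the uniform flow with headway $h=L/\sum_iN_i$ if $V$ is $C^1$ near $h$ and $V'(h)>0$.

The state consists of the speeds and of the headways, which sum to $L$. We call the steady flow \emph{globally stable} if it is locally exponentially stable and every solution converges to it. We call it \emph{linearly unstable} if the linearization has an eigenvalue with positive real part.

\subsection{Reduction to a chain of links}

Each vehicle reacts to one reference vehicle $n$ places ahead, where $n=1$ in \eqref{lead} and $n=N_i-j$ in \eqref{foll}. Let $\xi$ be the deviation of the distance between the two from its steady value. Let $w=(\dot x-v^*)/a$, and let $v$ be the same quantity for the reference vehicle. From now on time is measured in units of $1/a$, and a prime on a signal denotes its time derivative. Then
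\begin{equation}\label{sys}
\xi'=e:=v-w,\qquad w'=p-w,\qquad p:=f(\xi),
\end{equation}
where $f(\xi)=[V_{i,j}(h^*_{i,j}+\xi/n)-v^*]/a$. The function $f$ vanishes only at $0$. Its difference quotients lie in $[1/\bar\tau,1/\tau]$, where
\[
\tau=an/K,\qquad \bar\tau=an/k\quad(\bar\tau=\infty\text{ if }k=0).
\]
In particular $\tau|p'|\le|e|$. Relations between derivatives are understood almost everywhere.

As noted in \cite{hz2}, the leaders and tails form a closed subsystem. We call it the \emph{chain}, and its members \emph{links}. We number the links cyclically against the direction of travel, so that
\[
v_j=w_{j-1},\qquad \sum_j\xi_j=0 .
\]
The inner vehicles are driven by the chain and do not act on it.

\section{Stability analysis}\label{stab}

\subsection{Preliminary estimates}

Let $\Phi=\int_0^\xi f\ge0$. Since $2we=v^2-w^2-e^2$ and $w'=v'-e'$, system \eqref{sys} gives
\begin{align}
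(2\Phi)'&=v^2-w^2-e^2+2w'e,\label{E1}\\
(2\Phi+e^2)'&=v^2-w^2-e^2+2v'e.\label{E2}
\end{align}
From $w''=p'-w'$ we get $2w'e+(\tau w'^2)'=2w'(e+\tau p')-2\tau w'^2\le 2e^2/\tau$. Hence
\begin{equation}\label{E3}
(2\Phi+\tau w'^2)'\le v^2-w^2-(1-2/\tau)e^2 .
\end{equation}
We also have
\begin{equation}\label{E4}
(w'^2)'=2w'p'-2w'^2\le p'^2-w'^2 .
\end{equation}
Write $L^2=L^2(0,\infty)$. By \eqref{E4}, $p'\in L^2$ implies $w',w''\in L^2$. We will use that a function tends to zero if it and its derivative are in $L^2$.

\begin{lemma}\label{conv}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item Suppose that along a solution, for each link $j$, at least one of $w_{j-1}'$ and $w_j'$ is in $L^2$. Then $(\xi_j,w_j)\to0$ for all links.
\item If this holds for every solution, and the linearized chain is asymptotically stable, then the steady flow is globally stable.
\end{enumerate}
\end{lemma}

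\begin{proof}
(i) Let $g_j\in L^2$ be one of $w_j'$, $w_{j-1}'$, and choose \eqref{E1} or \eqref{E2} accordingly. Sum over the chain. The terms $v^2-w^2$ cancel, so a nonnegative function has derivative
\[
\sum_j(2g_je_j-e_j^2)\le\sum_j\big(2g_j^2-\tfrac12e_j^2\big).
\]
Thus all $e_j$ are in $L^2$, and so are $p_j'$, $w_j'$, $w_j''$ and $e_j'$. It follows that $e_j\to0$ and $p_j-w_j=w_j'\to0$, so $p_j-w_1\to0$ for all $j$. Since $\sum_j\xi_j=0$, we have $\min_jp_j\le0\le\max_jp_j$ at all times. Therefore all $w_j$ and $p_j$ tend to zero. As $f_j$ is monotone and vanishes only at $0$, also $\xi_j\to0$.

(ii) The full linearization is block triangular, and an inner vehicle contributes the stable polynomial $s^2+s+f'(0)$. This gives local exponential stability. The chain therefore converges exponentially, so the input of an inner vehicle satisfies $v,v'\in L^2$. The right side of \eqref{E2} is at most $v^2+2v'^2-w^2-e^2/2$. Hence $w,e\in L^2$, and then $w',w''\in L^2$. So $w$ and $w'$ tend to zero, and with them $p$ and $\xi$.
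\end{proof}

The next lemma is the usual linear test for a ring \cite{cui,hpx}. We include the short proof. Put $\gamma_j=1/f_j'(0)$ and
\[
F(s)=\prod_j\big(1+\gamma_js(1+s)\big),
\]
and note that
\begin{equation}\label{gain}
|1+\gamma s(1+s)|^2=1+(\gamma^2-2\gamma)\omega^2+\gamma^2\omega^4\qquad\text{for }s=\mathrm i\omega .
\end{equation}

\begin{lemma}\label{lin}
If $|F(\mathrm i\omega)|>1$ for all real $\omega\ne0$, the linearized chain is asymptotically stable. If $|F(\mathrm i\omega)|<1$ for some real $\omega$, every ring made of sufficiently many consecutive copies of the chain is linearly unstable.
\end{lemma}

\begin{proof}
The eigenvalue equations are $\xi_j=\gamma_j(1+s)w_j$ and $w_{j-1}=(1+\gamma_js(1+s))w_j$. The constraint $\sum_j\xi_j=0$ excludes $s=0$, and $s\ne0$ is an eigenvalue exactly when $F(s)=1$. The function $1/F$ is holomorphic on $\Re s\ge0$ and vanishes at infinity, so the maximum principle gives the first claim.

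In the second case, continuity along a horizontal ray gives $s_0$ with $\Re s_0>0$ and $|F(s_0)|=1$. Since $F$ is an open map, the image of $\{\Re s>0\}$ contains an arc of the unit circle. This arc contains a $d$-th root of unity for all large $d$. The characteristic equation of $d$ copies is $F^d=1$.
\end{proof}

The last preliminary is a form of the O'Shea--Zames--Falb inequality \cite{oshea,zf}.

\begin{lemma}\label{mem}
Let $X,Y:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz, let $\xi\in C^1[0,\infty)$, and let $b>0$. Define $Y_b$ by $Y_b'=b(Y(\xi)-Y_b)$ and $Y_b(0)=Y(\xi(0))$. Then
\[
\int_0^\theta (X(\xi))'\,(Y(\xi)-Y_b)\,dt\ge0\qquad\text{for all }\theta\ge0 .
\]
\end{lemma}

\begin{proof}
Extend $\xi$ by $\xi(0)$ to negative times, so that $Y_b(t)=b\int_{-\infty}^te^{-b(t-u)}Y(\xi(u))\,du$. By monotonicity, $D(x,\tilde x)=\int_{\tilde x}^x(Y-Y(\tilde x))\,dX$ is nonnegative. Put
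\[
I(t)=b\int_{-\infty}^te^{-b(t-u)}D(\xi(t),\xi(u))\,du\ge0 .
\]
Then $I(0)=0$ and $I'+bI=(X(\xi))'(Y(\xi)-Y_b)$. Integrate over $[0,\theta]$.
\end{proof}

\subsection{Traffic of CAV platoons}

\begin{theorem}\label{main}
Let $N\ge2$. Let $r$ be the point of $[1,K/k]$ closest to $(\sqrt2-1)(N-1)$, where the interval is $[1,\infty)$ if $k=0$, and put
\begin{equation}\label{astar}
a_*=\frac{2K(N-1+r)}{(N-1)^2+r^2}.
\end{equation}
\begin{enumerate}[(a)]
\item Assume (A1), (A2) and $N_i\ge N$ for all $i$. If $a>a_*$, the steady flow of \eqref{lead}--\eqref{foll} is globally stable, for every $m\geq1$.
\item If $a<a_*$, there are two functions satisfying (A1) and (A2), one for the leaders and one for all other vehicles, such that the uniform flow of $m$ platoons of size $N$ is linearly unstable for all large $m$.
\end{enumerate}
\end{theorem}

The linearized model of \cite{hz2} is the case $k=K=V'(h)$. There $r=1$, and $a>a_*$ is exactly \eqref{HZ}. At the other end, $k=0$ gives
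\begin{equation}\label{kzero}
a_*=2K\quad(N=2),\qquad a_*=\frac{6K}5\quad(N=3),\qquad a_*=\frac{(1+\sqrt2)K}{N-1}\quad(N\ge4).
\end{equation}

The proof rests on the following estimate. For a link $j$, write $q=p_{j-1}$ and $\alpha=v'=w'_{j-1}$, so that $\alpha'=q'-\alpha$.

\begin{lemma}\label{link}
For a link with parameters $\tau,\bar\tau$, let $c=\max\{0,\ \sup_{\tau\le\gamma\le\bar\tau}\gamma(2-\gamma)\}$. Along every solution there is a locally Lipschitz function $S\ge2\Phi$ with
\begin{equation}\label{key}
S'\le v^2-w^2+c\,q'^2 .
\end{equation}
Moreover, $S(0)\le C(\xi_j^2+w_j^2+\xi_{j-1}^2+w_{j-1}^2)(0)$, with $C$ depending only on $\tau$ and $\bar\tau$.
\end{lemma}

\begin{proof}
\emph{Case $\tau\ge2$.} Here $c=0$. Take $S=2\Phi+\tau w'^2$ and use \eqref{E3}.

\emph{Case $1\le\tau<2$.} Here $c=\tau(2-\tau)$. Take
\[
S=(\tau-1)(2\Phi+\tau w'^2)+(2-\tau)(2\Phi+e^2)+c\alpha^2 .
\]
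We use \eqref{E3} and \eqref{E2} for this link, and \eqref{E4} for the preceding one:
\begin{align*}
S'&\le v^2-w^2-\frac{2-\tau}{\tau}e^2+2(2-\tau)\alpha e+c(q'^2-\alpha^2)\\
&=v^2-w^2+cq'^2-\frac{2-\tau}{\tau}(e-\tau\alpha)^2 .
\end{align*}

\emph{Case $\tau<1$.} Put $\vartheta=\min\{1,\bar\tau\}$, $\sigma=2-\vartheta$ and $\lambda=2/\vartheta-2\ge0$. Then $c=\sigma\vartheta$. Let $Y(\xi)=\vartheta f(\xi)-\xi$, let $Y_1$ solve the equation in Lemma \ref{mem} with $b=1$, and define
\[
z=\vartheta w'-Y_1',\qquad E(t)=\int_0^te\,Y_1' .
\]
Since $w''+w'=p'$ and $Y_1''+Y_1'=\vartheta p'-e$, we have
\[
z'=e-z,\qquad z(0)=\vartheta w'(0),\qquad E'=e(\vartheta w'-z).
\]
If $\vartheta<1$, then $\vartheta=\bar\tau$ and $Y$ is nondecreasing, so $E\ge0$ by Lemma \ref{mem} with $X(\xi)=\xi$. If $\vartheta=1$, then $\lambda=0$. In both cases $\lambda E\ge0$. Take
\[
S=2\Phi+\lambda E+\sigma e^2+Q,\qquad
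Q=2c\alpha^2-2\sigma\alpha z+\frac{z^2}\vartheta=\frac{(z-c\alpha)^2}{\vartheta}+c\vartheta\alpha^2\ge0 .
\]
By \eqref{E1}, $e'=\alpha-w'$ and $2+\lambda\vartheta=2\sigma$, the terms in $w'e$ cancel:
\[
(2\Phi+\lambda E+\sigma e^2)'=v^2-w^2-e^2+2\sigma\alpha e-\lambda ze .
\]
Also
\[
Q'=4c\alpha(q'-\alpha)-2\sigma\alpha e+2\sigma z(2\alpha-q')+\frac2\vartheta z(e-z).
\]
Add these, and use $2/\vartheta-\lambda=2$ and $2/\vartheta-1=\sigma/\vartheta$. We obtain
\begin{align*}
S'&=v^2-w^2-(e-z)^2-\frac\sigma\vartheta z^2+2\sigma z(2\alpha-q')+4c\alpha(q'-\alpha)\\
&=v^2-w^2-(e-z)^2-\frac\sigma\vartheta\big(z-\vartheta(2\alpha-q')\big)^2+cq'^2 .
\end{align*}

This proves \eqref{key}. In each case the bound on $S(0)$ follows from the formula for $S$, because $|f_j(\xi)|\le K|\xi|/a$ for every link. This last bound is applied to the preceding link as well, so $C$ is to be understood for fixed $K/a$.
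\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $n=N-1$ and $T=an/K$. The derivative of $(n+x)/(n^2+x^2)$ has the sign of $n^2-2nx-x^2$. So this function increases on $[0,(\sqrt2-1)n]$ and decreases afterwards, and $r$ maximizes it on $[1,K/k]$. Substituting $\gamma=ax/K$, we see that $a>a_*$ is equivalent to
\begin{equation}\label{equiv}
T^2-2T>\gamma(2-\gamma)\qquad\text{for all real }\gamma\in[a/K,a/k].
\end{equation}

(a) Let $c$ be the constant of Lemma \ref{link} for a leader, where $\tau=a/K$ and $\bar\tau=a/k$. If $a/K\le2$, then $c$ is the maximum of the right side of \eqref{equiv}. If $a/K>2$, then $c=0$ and $T>2$. In both cases
\[
\delta:=T^2-2T-c>0\qquad\text{and}\qquad T>2 .
\]
A tail has $\tau_j\ge T$. For it we take $S_j=2\Phi_j+\tau_jw_j'^2$. By \eqref{E3} and $\tau_j|p_j'|\le|e_j|$,
\[
S_j'\le w_{j-1}^2-w_j^2-(T^2-2T)\,p_j'^2 .
\]
For a leader we take $S_j$ from Lemma \ref{link}. Leaders and tails alternate along the chain, so
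\begin{equation}\label{lyap}
\Big(\sum_jS_j\Big)'\le-\delta\sum_{j\text{ tail}}p_j'^2 .
\end{equation}
Thus $p_j'\in L^2$, and hence $w_j'\in L^2$, for every tail. By Lemma \ref{conv}(i) the chain converges. The linearized chain also satisfies (A1) and (A2), so all its solutions tend to zero and it is asymptotically stable. Lemma \ref{conv}(ii) completes the proof.

(b) Give the leaders the function $v^*+(K/r)(x-h)$ and the other vehicles the function $v^*+K(x-h)$. With $\gamma=ar/K$, formula \eqref{gain} gives for one platoon
\[
|F(\mathrm i\omega)|^2=1+(T^2-2T+\gamma^2-2\gamma)\omega^2+O(\omega^4).
\]
The coefficient of $\omega^2$ is negative when $a<a_*$, so Lemma \ref{lin} applies.
\end{proof}

\begin{remark}
Apart from the borderline value $a=a_*$, the theorem says that all these nonlinear rings are globally stable exactly when all the linear ones with positive slopes in $[k,K]$ are stable. This is a property of the type conjectured by Aizerman and Kalman, which fails for general feedback systems \cite{fitts}. If $k=0$, the functions in (b) can be made bounded by truncation away from $h$.
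\end{remark}

Theorem \ref{main} also strengthens the conclusion under the original hypothesis \eqref{HZ}.

\begin{corollary}\label{basin}
Let all platoons have size $N\ge2$, and let all vehicles use one function $V$ that is $C^1$ near $h$ with $V'(h)>0$. If \eqref{HZ} holds, there is $\varepsilon>0$, independent of $m$, such that every solution whose initial headway and speed deviations have Euclidean norm less than $\varepsilon$ converges to the uniform flow.
\end{corollary}

\begin{proof}
By continuity of \eqref{astar}, choose $0<k<V'(h)<K$ with $a>a_*$. Choose an interval $J$ around $h$ on which $V'\in[k,K]$, and change $V$ outside $J$ so that (A1) holds. For the changed model, \eqref{lyap} gives $\sum_j2\Phi_j(t)\le\sum_jS_j(0)=O(\varepsilon^2)$, uniformly in $m$ and $t$. Since $2\Phi_j\ge\xi_j^2/\bar\tau_j$, every $\xi_j$ is $O(\varepsilon)$. So is every $w_j$, by \eqref{sys}.

Each inner vehicle is one of $N-2$ fixed planar systems, exponentially stable at the origin and perturbed by an input $v=O(\varepsilon)$. Its state therefore stays $O(\varepsilon)$ for small $\varepsilon$ \cite[Lemma 9.2]{khalil}. Hence, for small $\varepsilon$, no argument of $V$ leaves $J$. The solution then solves the original model too, and it converges by Theorem \ref{main}.
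\end{proof}

\subsection{Mixed traffic of CAV platoons and HDVs}

With HDVs on the road, several amplifying links follow one another. Lemma \ref{link} cannot be iterated, because \eqref{key} has no dissipation term to offer to the next link. We use frequency-dependent weights instead.

\begin{theorem}\label{mixed}
Let $N\ge2$ and $\ell\ge0$ be integers.
\begin{enumerate}[(a)]
\item Assume (A1) with $k=0$, (A2), and that all $V_{i,j}$ are bounded. Call a platoon large if its size is at least $N$. Suppose that there is a large platoon, and that at most $\ell$ vehicles lie between each large platoon and the next. If
\begin{equation}\label{size}
N-1\ge3\kappa(10\kappa)^{2\ell+2},\qquad\kappa=\max\{1,K/a\},
\end{equation}
then the steady flow is globally stable.
\item Let all vehicles use one function $V$, which is $C^1$ near $h$, with $\kappa_0:=V'(h)/a>1/2$. Put $G=\kappa_0/\sqrt{\kappa_0-1/4}>1$. Consider platoons of size $N$, each followed by $\ell$ HDVs. If $N\le G^{\ell+1}$, the uniform flow is linearly unstable whenever the number of platoons is sufficiently large.
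\end{enumerate}
\end{theorem}

For a fixed bounded $V$ satisfying (A1) and (A2), and fixed $a<2V'(h)$, the largest $\ell$ for which all rings of the form in (b) are globally stable therefore has order $\log N$ as $N\to\infty$.

We first construct the weights. Write $y=\omega^2$. For $B\ge3$ define, with the principal square root,
\[
Z_B(s)=\Big(\frac{1+Bs}{1+s}\Big)^{1/2},\qquad\mu_B(s)=(1+s)Z_B(s).
\]
The function $(Z_B(s)-1)/s$ is holomorphic off $[-1,-1/B]$, vanishes at infinity, and grows at most like an inverse square root at the endpoints. Cauchy's formula around this segment gives
\begin{equation}\label{rep}
Z_B(s)=1+\int_{1/B}^1\frac{s}{s+b}\,d\nu_B(b),\qquad
d\nu_B(b)=\frac1{\pi b}\sqrt{\frac{Bb-1}{1-b}}\,db .
\end{equation}
The measure $\nu_B$ is positive and finite. At $s=\mathrm i\omega$ put
\[
\Pi_B=\Re\mu_B,\qquad\rho_B=\Re\mu_B+\kappa^{-1}(1+y)\,\omega\Im Z_B .
\]

\begin{lemma}\label{weights}
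Let $\kappa\ge1$, $B\ge3$ and $\tilde B=100\kappa^2B$. For all real $\omega$,
\[
1\le\Pi_B\le1+\frac{(B-1)^2y}8,\qquad
\rho_B\ge\Pi_B\Big(1+\frac y{2\kappa}\Big),\qquad
\frac{|\mu_B|^2}{\rho_B}\le\Pi_{\tilde B}.
\]
\end{lemma}

\begin{proof}
By symmetry and continuity we may take $\omega>0$. We omit the index $B$. The argument of $\mu$ is $\varphi=\frac12(\arctan B\omega+\arctan\omega)\in(0,\pi/2)$, so $\Pi>0$. Put $u=\Pi^2-1$. From $\mu^2=1-By+\mathrm i(1+B)\omega$ we get $(\Im\mu)^2=u+By$ and $2\Pi\Im\mu=(1+B)\omega$. Thus $4(1+u)(u+By)=(1+B)^2y$, that is,
\begin{equation}\label{ueq}
4u(1+u+By)=(B-1)^2y .
\end{equation}
Hence $u\ge0$, $u\le(B-1)^2y/4$ and $u\le(B-1)^2/(4B)$. The first claim follows from $\Pi\le1+u/2$.

Next, $(1+y)\Im Z=\Im\mu-\omega\Pi$ and $\Pi^2\le(B+1)^2/(4B)$. Therefore
\[
\rho=\Pi\Big[1+\frac y\kappa\Big(\frac{1+B}{2\Pi^2}-1\Big)\Big]\ge\Pi\Big[1+\frac y\kappa\,\frac{B-1}{B+1}\Big],
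\]
which gives the second claim.

For the third claim, $2\varphi<\pi/2+\arctan\omega$ implies
\[
\cos^2\varphi\ge\frac12\Big(1-\frac{\omega}{\sqrt{1+y}}\Big)\ge\frac1{4(1+y)} .
\]
So $\Pi\ge|Z|/2$, and $|\mu|^2/\rho\le2|Z|(1+y)/(1+y/(2\kappa))\le4\kappa|Z|$. Define $U$ by $1+U=(|\mu|^2/\rho)^2$. Since $|Z|^4=(1+B^2y)/(1+y)$ and $\rho\ge1$,
\[
1+U\le16\kappa^2\min\big\{B,\sqrt{1+B^2y}\big\},\qquad1+U\le(1+y)(1+B^2y).
\]
If $U\le0$ there is nothing to prove. Otherwise, by \eqref{ueq} for $\tilde B$, it suffices to show
\begin{equation}\label{goal}
4U(1+U+\tilde By)\le(\tilde B-1)^2y .
\end{equation}
If $B^2y\le1$, then $U\le2B^2y\le2$, and the left side is at most $(24B^2+8\tilde B)y$. If $B^2y>1$, then $U(1+U)\le512\kappa^4B^2y$ and $U\le16\kappa^2B$. In both cases the left side is at most $8448\kappa^4B^2y$. Since $(\tilde B-1)^2\ge99^2\kappa^4B^2$, \eqref{goal} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixed}]
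(a) \emph{Step 1: multipliers.} Put $T=3(10\kappa)^{2\ell+2}$. Call the tails of large platoons \emph{long} links and all other links \emph{short}. At most $\ell+1$ short links follow each long one.

For a long link put $B_j=T$, $t_j=T$ and $M_j(s)=1+(T-1)s$. For the $i$-th short link after a long one put $B_j=T(10\kappa)^{-2i}\ge3$, $t_j=1/\kappa$ and $M_j=Z_{B_j}$. Every $f_j$ is $1/t_j$-Lipschitz, by \eqref{size} in the case of a long link. For $s=\mathrm i\omega$ and $v,w\in\mathbb C$ define
\[
H_j(v,w)=2\Re\Big[\overline{\big(v-w-t_js(1+s)w\big)}\;M_j(s)(1+s)w\Big]=2\Re(\bar v\mu w)-2\rho|w|^2,
\]
where $\mu=(1+s)M_j$ and $\rho=\Re\mu+t_j(1+y)\omega\Im M_j$. We claim that
\begin{equation}\label{form}
H_j(v,w)\le\Pi_{B_{j-1}}|v|^2-\Big(\Pi_{B_j}+\frac y{2\kappa}\Big)|w|^2 .
\end{equation}
For a short link, $H_j\le(|\mu|^2/\rho)|v|^2-\rho|w|^2$ and $B_{j-1}=100\kappa^2B_j$, so Lemma \ref{weights} gives \eqref{form}. For a long link, $H_j\le|v|^2-(2\rho-|\mu|^2)|w|^2$. Here $\rho=1-(T-1)y+T(T-1)y(1+y)$ and $|\mu|^2=(1+y)(1+(T-1)^2y)$, so
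\[
2\rho-|\mu|^2=1+(T^2-2T)y+(T^2-1)y^2\ge1+\frac{(T-1)^2y}8+y\ge\Pi_T+y .
\]
Together with $\Pi_{B_{j-1}}\ge1$, this proves \eqref{form}.

\emph{Step 2: the linearized chain.} We have $\gamma_j\ge t_j$ and $\omega\Im M_j\ge0$. Hence
\[
H_j\big(1+\gamma_js(1+s),1\big)=2(\gamma_j-t_j)(1+y)\,\omega\Im M_j\ge0 .
\]
By \eqref{form}, $|1+\gamma_js(1+s)|^2>\Pi_{B_j}/\Pi_{B_{j-1}}$ for $\omega\ne0$. Multiplying around the ring gives $|F(\mathrm i\omega)|>1$. By Lemma \ref{lin}, the linearized chain is asymptotically stable.

\emph{Step 3: a lower bound along solutions.} Fix a solution. Constants below may depend on it, but not on the time horizon $\theta>0$. Since the $f_j$ are bounded, so are $p_j$, $w_j$, $e_j$ and $p_j'$.

For a long link put $R_j=p_j+(T-1)p_j'$. For a short link put
\[
R_j=p_j+\int(p_j-p_{j,b})\,d\nu_{B_j}(b),
\]
where $p_{j,b}'=b(p_j-p_{j,b})$ and $p_{j,b}(0)=p_j(0)$. The function $X_j(\xi)=\xi-t_jf_j(\xi)$ is nondecreasing, and $A_j:=(X_j(\xi_j))'=e_j-t_jp_j'$. We have three facts:
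\begin{itemize}
\item $A_jp_j$ is the derivative of $\int_0^{\xi_j}f_j\,dX_j\ge0$;
\item $A_jp_j'\ge0$, since $X_j$ and $f_j$ are both nondecreasing;
\item $\int_0^\theta A_j(p_j-p_{j,b})\,dt\ge0$, by Lemma \ref{mem}.
\end{itemize}
It follows that
\begin{equation}\label{iqc}
\int_0^\theta A_jR_j\,dt\ge-C .
\end{equation}

\emph{Step 4: cutoff and Fourier transform.} Extend $p_j$ by $p_j(0)$ to $t<0$. Let $\chi$ be the continuous function that equals $1$ on $[0,\theta]$, vanishes outside $[-1,\theta+1]$, and is affine on the two remaining intervals. Put $P_j=\chi p_j$. Let $W_j$ solve $W_j'=P_j-W_j$ with $W_j=0$ for $t\le-1$, so that $W_j\in H^2(\mathbb R)$. Put
\[
\tilde A_j=W_{j-1}-W_j-t_jP_j',
\]
and let $\tilde R_j$ have Fourier transform $M_j(\mathrm i\omega)\widehat P_j$. By \eqref{rep}, $\tilde R_j$ is given by the formula for $R_j$, with $P_j$ in place of $p_j$ and with the filters started from zero at $t=-1$.

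The functions $\tilde A_j$ and $\tilde R_j$ are bounded uniformly in $\theta$. Moreover, $\tilde A_j$ vanishes for $t<-1$ and is $O(e^{-(t-\theta)})$ for $t>\theta$. On $[0,\theta]$ we have $P_j=p_j$, so corresponding filters differ only through their values at $t=0$. Thus $\tilde A_j-A_j=O(e^{-t})$ and $\tilde R_j-R_j=O(e^{-t/B_j})$ there. Now \eqref{iqc} gives $\int_{\mathbb R}\tilde A_j\tilde R_j\,dt\ge-C$ with a larger $C$.

Sum over $j$, and apply Plancherel's theorem and \eqref{form}. The weights $\Pi_{B_j}$ cancel around the ring, so
\[
-C'\le2\sum_j\int_{\mathbb R}\tilde A_j\tilde R_j\,dt
=\frac1{2\pi}\int_{\mathbb R}\sum_jH_j(\widehat W_{j-1},\widehat W_j)\,d\omega
\le-\frac1{2\kappa}\sum_j\int_{\mathbb R}W_j'^2\,dt .
\]
On $[0,\theta]$ we have $W_j'-w_j'=O(e^{-t})$. Letting $\theta\to\infty$ shows that $w_j'\in L^2$ for all $j$. Step 2 and Lemma \ref{conv} give global stability.

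(b) One period of the ring has $\ell+1$ links with $\gamma=1/\kappa_0$ and one link with $\gamma=(N-1)/\kappa_0$. Take $s=\mathrm i\omega$ with $\omega^2=\kappa_0-1/2$. By \eqref{gain}, each factor of $F$ of the first kind has modulus $1/G$. Since $|s(1+s)|^2=\kappa_0^2-1/4<\kappa_0^2$, the remaining factor has modulus less than $N$. Hence $|F(\mathrm i\omega)|<NG^{-\ell-1}\le1$, and Lemma \ref{lin} applies.
\end{proof}

\section{Numerical examples}\label{num}

We evaluate the criteria for the function used in \cite{hz2}. No simulation is involved. In metres and seconds it is
\[
V(x)=10\Big(1-\cos\frac{\pi(x-7)}{30}\Big)\qquad(7\le x\le37),
\]
extended by constants. Here $k=0$ and $K=V'(22)=\pi/3$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
$N$&2&3&4&5&6&8\\\hline
Linear criterion \eqref{HZ} at $h=22$&2.094&1.257&0.838&0.616&0.483&0.335\\
Global criterion \eqref{kzero}&2.094&1.257&0.843&0.632&0.506&0.361
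\end{tabular}
\caption{Sensitivity thresholds in $\mathrm s^{-1}$, valid for every number of platoons.}
\label{tab}
\end{table}

Table \ref{tab} shows that global stability costs little additional sensitivity. With the value $a=0.6$ of \cite{hz2}, any ring of platoons of at least six vehicles converges to uniform flow from every initial state, for every mean headway $7<h<37$.

For mixed traffic with $a=0.6$ and $h=22$ we have $G\approx1.427$ and $G^6>8$. Platoons of eight vehicles, each followed by five HDVs, are therefore linearly unstable on all sufficiently long rings. The constants in \eqref{size} are not optimized: for these parameters and $\ell=1$ the required size exceeds $10^5$. Theorem \ref{mixed}(a) identifies the order of growth and is not a practical design rule.

\section{Conclusions}\label{concl}

We have extended the linear criterion of Hui and Zhang for unconnected platoons to a global criterion for the nonlinear model, assuming positive slopes at the steady flow. The threshold is exact for the class of vehicle-dependent optimal velocity functions with prescribed slope bounds, when the number of platoons is arbitrary. For bounded functions, platoons of size $N$ also give global stability with order $\log N$ HDVs between them. On long rings of string-unstable drivers, this order is optimal even for linear stability.

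One question remains open. For $N\ge4$ and $k<K$, our sharpness example gives different functions to leaders and followers. If all vehicles must share one function, the best global threshold lies between $2NK/((N-1)^2+1)$ and $a_*$. These bounds agree for $N=2,3$, and their ratio is always less than $(1+\sqrt2)/2<1.21$, but we have not determined the exact value for $N\ge4$. Delayed communication between platoons, acceleration limits and collision avoidance are not covered here and are natural next steps.

\end{document}
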